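# CubE: Competing With a Perfect k-Member Ensemble by Running Õ(k^{5/3}) DNNs per Task

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An edge server can store many deep neural networks (DNNs) but can run only a few on each task. This article studies how many it must run in order to learn to predict almost as well as an unknown small ensemble. Suppose that the majority vote of some $k$ out of $M$ DNNs is always correct, and that the server observes the label and the outputs of the DNNs it runs. Boosting and voter sampling reach any fixed error rate by running $O(k^2)$ DNNs per task. We design an online algorithm, called Cubic Ensemble (CubE), that runs only $\tilde O(k^{7/4})$ DNNs per task and learns from $\tilde O(kM^3)$ tasks. A second version runs $\tilde O(k^{5/3})$ DNNs and learns from $\tilde O(k^{1/3}M^4)$ tasks. No independence among the DNNs is assumed. The cubic dependence on $M$ is optimal: for fixed $k$, every algorithm that runs at most $(k-1)^2/8$ DNNs per task needs $\Omega(M^3)$ tasks. We also prove that, when the DNNs are chosen before any output is seen, no fixed power of $M$ suffices with $k^{1+o(1)}$ DNNs per task. The bounds count DNN executions and tasks. The bookkeeping of CubE takes time exponential in $k$.

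**INDEX TERMS** Edge computing, DNN ensemble formation, online learning, boosting, limited observation

## I. INTRODUCTION

DNN ensembles improve the accuracy of artificial intelligence (AI) services, but each member consumes computing resources on every task. On an edge server, storage is plentiful and execution is scarce. Bai, Chen, and Xu [1] captured this tension in the DNN ensemble formation (DEF) problem, in which an AI service provider (ASP) learns online which of its $M$ candidate DNNs to run. Their algorithm NeuE treats each ensemble as a bandit arm, so it faces $\binom Mk$ ensembles of size $k$. Their variant NeuE-S reduces this number by assuming that similar ensembles have similar utility.

This paper asks how much computing capacity, measured in DNNs run per task, removes the exponential search without such an assumption. We focus on the most favorable case, in which some ensemble of $k$ members is always correct. Three issues remain even then.

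1) The first issue is that a perfect ensemble can be invisible in its members. A majority that wins by one vote gives its members an average advantage of only about $1/k$ over guessing. Many useless DNNs can have the same accuracies and the same pairwise diversity.

2) The second issue is the quadratic cost of exploiting such an advantage. Boosting [2], [3] and voter sampling [4] use on the order of $1/\gamma^2$ voters at margin $\gamma$. With $\gamma=1/k$, they run $k^2$ DNNs to imitate an ensemble of $k$.

3) The third issue is that the capacity limit also applies to learning. The ASP never sees all outputs on a task, so it cannot check which of the other ensembles would have been right.

This paper shows that the quadratic cost can be avoided with polynomially many tasks, and determines the power of $M$ at which this first becomes possible. The key contributions are as follows.

1) We design CubE for any finite class of context-dependent weighted ensembles with $k$ members, one of which has margin $\gamma\le k^{-1/2}$. It needs capacity $\tilde O(k^{3/4}/\gamma)$ or $\tilde O(k^{2/3}/\gamma)$, with a mistake bound that is cubic or quartic in $M$, respectively. The capacity is thus nearly linear in $1/\gamma$. The task sequence may be arbitrary.

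2) For a perfect majority vote, we prove a sharp change in the learning time. For fixed large $k$, it is $M^{1+o(1)}$ when the capacity is a large constant times $k^2$. It is $M^{3+o(1)}$ at every capacity between $\tilde O(k^{7/4})$ and $(k-1)^2/8$.

3) We prove that a polynomial overhead in capacity is unavoidable when the DNNs are chosen before any is run, as in [1]. For each $q\ge2$ there is $\alpha_q>0$ such that, for fixed large $k$, capacity $k^{1+\alpha_q}$ requires $\Omega(M^q)$ tasks.

Section II discusses related work, and Section III gives the system model. Section IV designs and analyzes CubE. Section V presents the lower bounds, and Section VI concludes. The main proofs are in the appendices.

## II. RELATED WORK

### A. BOOSTING VERSUS ENSEMBLE FORMATION

Boosting reaches error $\varepsilon$ with $O(\gamma^{-2}\log(1/\varepsilon))$ voters. This is optimal for general weak learners, both offline [2] and online [3]. Those lower bounds do not promise that a small perfect ensemble exists. Alon et al. [5] use only $\tilde O(1/\gamma)$ voters with a fusion rule other than majority, but their generalization guarantee relies on a base class of bounded VC dimension. Our candidate set is unrestricted and only partly observed.

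Treating ensembles as bandit arms is expensive in general. For nonpolynomial link functions, the regret of adversarial combinatorial bandits scales as $\sqrt{M^kT}$ [6]. Recent work on budgeted selection studies ensembles valued by their best member [7], or assumes that all outputs are observed in training [8]. We study votes, and the budget applies to every task.

### B. LEARNING WITH LIMITED OBSERVATION

Learning from a few attributes per example was introduced in [9]. Cesa-Bianchi et al. [10] learn linear predictors from unbiased estimates built with random attributes. Combining such estimates with multiplicative updates [11] and voter sampling [4] gives capacity $O(\gamma^{-2}\log(1/\varepsilon))$. To our knowledge, this is the smallest capacity previously available for our problem with a learning time bounded by a fixed power of $M$. It appears below as the case $d=1$.

The closest work is that of Foster, Kale, and Karloff [12] on online sparse regression. They maintain exponential weights over all supports and estimate every squared loss from a few extra attributes. CubE borrows this architecture. However, the squared loss is a quadratic polynomial, whereas the classification loss is not close to any polynomial of constant degree. Our new ingredient is a polynomial whose even part pays for the error in estimating its odd part. The estimate itself uses the multilevel Monte Carlo method [13].

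Our lower bounds use two known ideas. Pairwise independent bits can have a constant majority (see [14] for a general study). Parity agrees with a low-degree polynomial on the central Hamming weights [15], which Daniely [16] used to prove hardness of learning noisy halfspaces.

## III. AI SERVICE PROVISIONING WITH LIMITED COMPUTING CAPACITY

### A. IMPLEMENTATION SCENARIO

The ASP stores DNNs indexed by $\mathcal M=\{1,\dots,M\}$. One task arrives in each slot $t=1,\dots,T$. It has a context $\omega^t$, a label $y^t\in\{\pm1\}$, and a vector $x^t\in[-1,1]^M$ of DNN scores. The task sequence is arbitrary and fixed in advance.

The ASP observes $\omega^t$ and chooses a set $Y^t\subseteq\mathcal M$ with $|Y^t|\le B$, where $B$ is the *capacity*. It observes $x_m^t$ for $m\in Y^t$, outputs a prediction $\hat y^t$, and then observes $y^t$. Unlike NeuE, which learns from the utility alone, the ASP here learns from the individual outputs and chooses its own fusion rule.

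### B. DNN ENSEMBLES AND MARGINS

A *$k$-member ensemble* is a probability vector $w$ on $\mathcal M$ with at most $k$ nonzero entries. Its score is $s=\langle w,x\rangle$ and its *margin* is $u=ys$. A *policy* $\pi$ maps contexts to $k$-member ensembles. The ASP knows a finite policy class $\Pi$ and a target margin $\gamma$.

Let $\kappa\in[1,M]$ be $M$ times the supremum of the weights used by these policies. The best policy misses the margin in

$$V=\min_{\pi\in\Pi}\ \#\{t:\ y^t\langle\pi(\omega^t),x^t\rangle<\gamma\}$$

slots.

### C. DNN ENSEMBLE FORMATION PROBLEM

The ASP minimizes its expected number of mistakes,

$$R(T)=\mathbb E\sum_{t=1}^T\mathbf 1\{\hat y^t\ne y^t\}.$$

When $V=0$, this is the regret against an oracle under the accuracy utility of [1].

**Definition 1 (Perfect Majority and Learning Time).** Let $k\le M$ be odd. A task sequence has a *perfect $k$-majority* if all scores are $\pm1$ and the majority vote of some fixed $k$ DNNs is correct in every slot. The *learning time* $T^*(M,k,B)$ is the least $T\ge1$ for which some algorithm with capacity $B$ has $R(T)\le T/20$ on all such sequences.

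This case corresponds to the constant policies that are uniform on $k$ DNNs. It has $\gamma=1/k$, $V=0$, $\kappa=M/k$, and $\ln|\Pi|\le k\ln M$.

## IV. DNN ENSEMBLE FORMATION VIA POLYNOMIAL CERTIFICATES

Throughout this section, $k\ge2$ and $0<\gamma\le k^{-1/2}$. For larger margins, voter sampling already has capacity $O(k)$ at any fixed error rate.

### A. MARGIN CERTIFICATES

CubE keeps a distribution $\mu$ over policies. On a given task, $\mu$ makes $s$ and $u$ random variables, and we write $\mathbb E_\mu$ for their expectations. After a mistake, CubE rewards each policy by an estimate of $\varphi(u)$. Here $\varphi$ is one of the following polynomials, indexed by its degree $d$.

| $d$ | $\varphi(u)$ | $a$ | $\delta=-\varphi(0)$ |
|---|---|---|---|
| 1 | $u-\gamma$ | not used | $\gamma$ |
| 3 | $(u-\gamma)(u-a)^2$ | $k^{-1/4}$ | $\gamma a^2$ |
| 4 | $(u-\gamma)(u-a)^2(1-u)$ | $k^{-1/3}$ | $\gamma a^2$ |

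Each $\varphi$ is nonnegative on $[\gamma,1]$, so a policy that attains the margin has nonnegative expected reward. Write $\varphi=\psi-\chi$ with $\psi$ odd and $\chi$ even. For $d=1$, we have $\psi(u)=u$ and $\chi=\gamma$. Otherwise $\psi(u)=c_3u^3+c_1u$, where

$$
\begin{aligned}
d=3:\quad &c_3=1,\quad c_1=a^2+2a\gamma,\quad \chi(u)=(2a+\gamma)u^2+\delta;\\
d=4:\quad &c_3=1+2a+\gamma,\quad c_1=a^2+2a\gamma+\delta,\\
&\chi(u)=u^4+(2a+\gamma+a^2+2a\gamma)u^2+\delta.
\end{aligned}\tag{1}
$$

The average reward is therefore

$$\mathbb E_\mu\varphi(u)=y\,\mathbb E_\mu\psi(s)-\mathbb E_\mu\chi(s).\tag{2}$$

The ASP makes progress whenever (2) is negative on a mistake. It thus suffices to predict with the sign of an estimate of $\mathbb E_\mu\psi(s)$ whose error is small compared with $\mathbb E_\mu\chi(s)$.

For $d=1$, this tolerance is always $\gamma$, which leads to capacity $\gamma^{-2}$. For $d=3,4$, the tolerance grows with the scores. If the scores are small, averaging whole ensembles has low variance. If they are large, a rough estimate is enough.

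### B. DNN ENSEMBLE FORMATION WITH CUBE

The cubic term is sensitive to rare ensembles with large scores. A large score can be recognized from a few members, so CubE inspects many ensembles coarsely and fewer ensembles finely. Set

$$L=\lceil\log_4k\rceil,\qquad \Lambda=\lceil2\ln(32\cdot4^L/\delta)\rceil.$$

For an ensemble $w$, let $G_0=0$ and $G_L=s^3$, the latter computed by running all its members. For $0<\ell<L$, let $X_\ell$ be the average score of $\Lambda4^\ell$ DNNs drawn independently from $w$, and let

$$G_\ell=X_\ell^3\,\mathbf 1\{|X_\ell|>2\cdot2^{-\ell}\}.\tag{3}$$

To estimate the rewards, CubE also runs $d$ independent uniform *probes* $m_1,\dots,m_d\in\mathcal M$. For a policy with $w=\pi(\omega^t)$, put $\hat u_j=My^tw_{m_j}x^t_{m_j}$. Let $\hat\varphi_\pi$ be the product of the $d$ linear factors of $\varphi$, with the $j$-th factor evaluated at $\hat u_j$.

**Algorithm 1. CubE**

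1. **Input:** $\Pi$, $k$, $\gamma$, error rate $\varepsilon$, degree $d\in\{1,3,4\}$.
2. **Initialization:** $\mu$ uniform on $\Pi$, $r=\lceil\log_2(1/\varepsilon)\rceil$, $\eta=\delta/(4(4\kappa)^d)$.
3. **For** $t=1,\dots,T$:
   - Observe $\omega^t$.
   - Draw the probes and, independently, all random choices for $2r+1$ independent calls of `Estimate`.
   - Run the set $Y^t$ of all DNNs that the probes and calls require.
   - Output the majority of the signs of the $2r+1$ estimates, with $\operatorname{sign}(0)=1$.
   - Observe $y^t$. If $\hat y^t\ne y^t$, multiply each $\mu(\pi)$ by $\exp(\eta\hat\varphi_\pi)$ and normalize.

**Algorithm 2. Subroutine: `Estimate`**

A *fresh ensemble* means $\pi(\omega^t)$ for an independent draw $\pi\sim\mu$.

1. If $d=1$, return the average score $Z$ of $\lceil32/\gamma^2\rceil$ DNNs, each drawn from a fresh ensemble.
2. Set $b=a$ if $d=3$ and $b=1$ if $d=4$. Set $N=2^{19}L/(b\delta)$.
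3. Let $Z_1$ be the average exact score of $\lceil512a/\gamma\rceil$ fresh ensembles.
4. For each $\ell=1,\dots,L$, average $G_\ell-G_{\ell-1}$ over $\lceil N4^{-\ell}\rceil$ fresh ensembles. Let $Z_3$ be the sum of these $L$ averages.
5. Return $Z=c_3Z_3+c_1Z_1$.

### C. PERFORMANCE ANALYSIS OF CUBE

The first lemma shows that the even part of the certificate controls the variance of the estimate.

**Lemma 1 (Accuracy and cost of `Estimate`).** *For every $\mu$ and every task,*

$$\mathbb EZ=\mathbb E_\mu\psi(s),\qquad \operatorname{Var}Z\le\frac{\delta}{32}\,\mathbb E_\mu\chi(s).$$

*A call requires $O(\gamma^{-2})$ DNNs if $d=1$, and $O(ka\gamma^{-1}\log^3(1/\gamma))$ DNNs if $d\in\{3,4\}$.*

*Proof.* See Appendix A. □

Consequently, CubE is unlikely to err unless the average reward is negative.

**Lemma 2 (Mistakes are informative).** *Given the past, let $p$ be the probability of a mistake in the current slot, and let $F=\mathbb E_\mu\varphi(u)$. Then $p\,(F+\delta/2)\le\varepsilon\delta/4$.*

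*Proof.* See Appendix B. □

**Theorem 1 (Mistake bound and capacity of CubE).** *Let $k\ge2$, $0<\gamma\le k^{-1/2}$, and $0<\varepsilon\le1/2$. For every finite policy class and every task sequence, CubE satisfies*

$$R(T)\le\varepsilon T+\frac{16(4\kappa)^d\ln|\Pi|}{\delta^2}+\frac{64V}{\delta}.\tag{4}$$

*In every slot it runs $O(B_d\log(1/\varepsilon))$ DNNs, where*

$$B_1=\frac1{\gamma^2},\qquad B_3=\frac{k^{3/4}}\gamma\log^3\frac1\gamma,\qquad B_4=\frac{k^{2/3}}\gamma\log^3\frac1\gamma.$$

*Proof.* See Appendix B. □

For a perfect $k$-majority, the theorem gives the following guarantees.

| $d$ | Capacity | Mistakes beyond $\varepsilon T$ |
|---|---|---|
| 1 (known approach) | $O(k^2\log(1/\varepsilon))$ | $O(k^2M\log M)$ |
| 3 | $O(k^{7/4}\log^3k\,\log(1/\varepsilon))$ | $O(kM^3\log M)$ |
| 4 | $O(k^{5/3}\log^3k\,\log(1/\varepsilon))$ | $O(k^{1/3}M^4\log M)$ |

Taking $\varepsilon=1/T$ makes these mistake bounds independent of $T$, at the cost of a factor $\log T$ in capacity.

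*Multiple Labels.* Suppose each DNN outputs a probability vector over $K$ labels, and define the margin against the best wrong label. Each pair of labels defines a binary task whose scores are differences of probabilities. The same random choices and the same set $Y^t$ serve all pairs. The ASP outputs a label that wins all its pairwise votes, if there is one. It then updates on the pair formed by the true label and a uniformly random wrong label.

Conditional on these wrong labels, Theorem 1 applies to the resulting binary sequence. Each mistake causes a binary mistake with probability at least $1/(K-1)$. Hence (4) holds with its right side multiplied by $K-1$.

## V. LIMITS OF LEARNING WITH SMALL CAPACITY

The results of this section apply to all algorithms in the protocol of Section III-A, regardless of their fusion rules and running times.

### A. THE PRICE OF SUBQUADRATIC CAPACITY

The first bound shows that the jump from $M$ to $M^3$ in Theorem 1 is inherent.

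**Theorem 2 (Cubic lower bound).** *Let $k\ge5$ be odd and $M\ge k$. For every $B\ge1$, we have $T^*(M,k,B)>M/(2Bk)$. If also $B\le(k-1)^2/8$, then*

$$T^*(M,k,B)>3\left(\frac M{Bk}\right)^3.$$

*Proof.* See Appendix C. □

In the hard instance, all DNNs have the same accuracy and their errors are pairwise independent. No measure of individual accuracy or pairwise diversity can locate the perfect ensemble.

**Corollary 1 (Exponent of the learning time).** *There is an absolute constant $C$ such that, for fixed odd $k\ge5$, fixed $B$, and $M\to\infty$,*

$$
\begin{aligned}
T^*&=M^{1+o(1)} &&\text{if } B\ge Ck^2,\\
T^*&=M^{3+o(1)} &&\text{if } Ck^{7/4}\log^3k\le B\le(k-1)^2/8,\\
T^*&\le M^{4+o(1)} &&\text{if } B\ge Ck^{5/3}\log^3k.
\end{aligned}
$$

*Proof.* Apply Theorem 1 with $\varepsilon=1/40$ and with $T$ at least $40$ times the middle term of (4). Theorem 2 gives the lower bounds. □

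### B. THE NECESSITY OF POLYNOMIAL OVERHEAD

The next theorem excludes capacity $k\cdot\operatorname{polylog}k$ for any fixed power of $M$.

**Theorem 3 (Lower bound near linear capacity).** *Let $q\ge2$ be an integer and $\alpha_q=1/(10q^2\ln(2eq))$. For every odd $k$ that is sufficiently large in terms of $q$, every $M\ge k$, and $1\le B\le k^{1+\alpha_q}$,*

$$T^*(M,k,B)>\left(M/k^{\ln k}\right)^q.$$

*Proof.* See Appendix D. □

Consider the capacities $k^\theta$ for which $T^*\le f(k)M^{c}$ for all large odd $k$, with some function $f$ and some constant $c$. For each fixed $c>4$, Theorems 1 and 3 show that the infimum of such $\theta$ lies in $(1,5/3]$. Thus, neither the linear capacity of the ensemble itself nor the quadratic capacity of boosting is the right order. The proof of Theorem 3 uses the fact that $Y^t$ is chosen before any output in slot $t$ is seen.

## VI. CONCLUSION

This paper studies the capacity needed to compete with an unknown perfect DNN ensemble. CubE lowers it from $k^2$ to $\tilde O(k^{5/3})$ with polynomially many tasks. The quadratic barrier first falls at a learning time cubic in $M$. When the DNNs are chosen before any is run, every fixed power of $M$ requires some polynomial overhead in capacity.

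We have not determined the optimal capacity exponent, and $5/3$ may be improvable. CubE maintains one weight per policy and has large constants, so a practical implementation remains open. It is also open whether running DNNs sequentially, with each choice depending on earlier outputs, permits nearly linear capacity.

## APPENDIX A. PROOF OF LEMMA 1

For $d=1$, $Z$ averages independent variables in $[-1,1]$ with mean $\mathbb E_\mu s$. Its variance is at most $\gamma^2/32$, as required. Now let $d\in\{3,4\}$.

*Error at one level.* Fix $w$ and put $\theta=2^{-\ell}$. We claim that

$$\mathbb E(G_\ell-s^3)^2\le49\theta^2s^4+8e^{-\Lambda/2}.\tag{5}$$

This is immediate for $\ell=0$ and $\ell=L$. Otherwise, Hoeffding's inequality gives $|X_\ell-s|\le\theta$ except with probability $2e^{-\Lambda/2}$. On the exceptional event, $|G_\ell-s^3|\le2$. Outside it there are two cases.

- If $|X_\ell|\le2\theta$, then $G_\ell=0$ and $|s|\le3\theta$. The error is at most $3\theta s^2$.
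- If $|X_\ell|>2\theta$, then $|s|>\theta$ and $|X_\ell|\le2|s|$. The error is at most $\theta\,|X_\ell^2+X_\ell s+s^2|\le7\theta s^2$.

This proves (5).

*The cubic term.* Apply (5) at levels $\ell$ and $\ell-1$, and average over $w$. Since $32e^{-\Lambda/2}\le4^{-L}\delta$,

$$\mathbb E(G_\ell-G_{\ell-1})^2\le490\cdot4^{-\ell}\,\mathbb E_\mu s^4+32e^{-\Lambda/2}\le490\cdot4^{-\ell}(\mathbb E_\mu s^4+\delta).$$

The expectations telescope, so $\mathbb EZ_3=\mathbb E_\mu s^3$. By independence,

$$\operatorname{Var}Z_3\le490L(\mathbb E_\mu s^4+\delta)/N.$$

*The total variance.* Let $A=\mathbb E_\mu\chi(s)$. Since $\gamma\le a\le1$ and $|s|\le1$, equation (1) gives

$$c_3\le4,\qquad c_1\le4a^2,\qquad A\ge b(\mathbb E_\mu s^4+\delta),\qquad A\ge2a\,\mathbb E_\mu s^2.$$

Therefore

$$c_3^2\operatorname{Var}Z_3\le\frac{16\cdot490}{2^{19}}\,\delta A\le\frac{\delta A}{64},\qquad
c_1^2\operatorname{Var}Z_1\le\frac{16a^4\gamma}{512a}\,\mathbb E_\mu s^2\le\frac{\delta A}{64}.$$

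The variables $Z_1$ and $Z_3$ are independent, and $\mathbb EZ_1=\mathbb E_\mu s$. The claimed mean and variance follow.

*The cost.* One difference $G_\ell-G_{\ell-1}$ requires at most $2\Lambda4^\ell$ DNNs, because $k\le4^L$. Since $4^L<4k$, computing $Z_3$ requires at most $2\Lambda LN+11\Lambda k$ DNNs. Computing $Z_1$ requires $O(ka/\gamma)$.

For both degrees, $1/(b\delta)=ka/\gamma\ge k$. Finally, $L$ and $\Lambda$ are $O(\log(1/\gamma))$ because $2\le k\le\gamma^{-2}$. □

## APPENDIX B. PROOFS OF LEMMA 2 AND THEOREM 1

*Proof of Lemma 2.* The claim is trivial if $F\le-\delta/2$, so assume $F>-\delta/2$. Put $A=\mathbb E_\mu\chi(s)\ge\delta$ and $H=F+A$. Then $H\ge A/2\ge\delta/2$, and (2) gives $\mathbb E[yZ]=H$. By Lemma 1 and Chebyshev's inequality,

$$p_0:=\Pr(yZ\le0)\le\frac{\delta A}{32H^2}\le\frac\delta{16H}\le\frac18.$$

A mistake requires $yZ\le0$ in at least $r+1$ calls. Hence

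$$p\le\binom{2r+1}{r+1}p_0^{r+1}\le(4p_0)^rp_0\le\frac{\varepsilon\delta}{16H}.$$

The lemma follows from $F+\delta/2\le H$. □

*Proof of Theorem 1.* The capacity bound follows from Lemma 1.

Each $\hat u_j$ has mean $u$, absolute value at most $\kappa$, and second moment at most $M\sum_mw_m^2\le\kappa$. Each factor of $\hat\varphi_\pi$ therefore has absolute value at most $2\kappa$ and second moment at most $4\kappa$. Put $\Gamma=(4\kappa)^d$. Independence of the probes gives

$$\mathbb E\hat\varphi_\pi=\varphi(u),\qquad|\hat\varphi_\pi|\le\Gamma,\qquad\mathbb E\hat\varphi_\pi^2\le\Gamma.$$

Let $I_t$ indicate a mistake in slot $t$, and define

$$\Phi_t=\ln\Big(\frac1{|\Pi|}\sum_{\pi\in\Pi}\exp\Big(\eta\sum_{\tau\le t}I_\tau\hat\varphi^\tau_\pi\Big)\Big),\qquad\Phi_0=0.$$

We have $|\eta\hat\varphi_\pi|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Thus

$$\Phi_t-\Phi_{t-1}\le I_t\,\mathbb E_\mu\big[\eta\hat\varphi^t_\pi+\eta^2(\hat\varphi_\pi^t)^2\big].$$

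The prediction does not use the probes, so they are independent of $I_t$ given the past. Using $\eta\Gamma=\delta/4$ and Lemma 2, we obtain

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le\eta p_t(F_t+\delta/4)\le\frac{\eta\delta}4(\varepsilon-p_t).$$

Summing over slots gives $\mathbb E\Phi_T\le\frac{\eta\delta}4(\varepsilon T-R(T))$.

Now retain only the policy attaining $V$ in the definition of $\Phi_T$. Its value $\varphi(u)$ is nonnegative in all but $V$ slots and is always at least $-16$. The same independence gives $\mathbb E\Phi_T\ge-\ln|\Pi|-16\eta V$. Combining the two bounds and substituting $\eta=\delta/(4\Gamma)$ yields (4). □

## APPENDIX C. PROOF OF THEOREM 2

Both lower bounds use a constant context and the following standard comparison with a reference distribution.

**Lemma 3 (Hidden ensembles).** *Let $\mathcal D_0$ be a distribution of $(x,y)$. Let $\{\mathcal D_\sigma\}$ be a finite family of distributions, each with a perfect $k$-majority on its support. Suppose that, for some $\rho>0$ and every set $Y$ with $|Y|\le B$:*

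*(i) under $\mathcal D_0$, every prediction of $y$ from $x_Y$ errs with probability at least $1/8$;*

*(ii) the law of $(x_Y,y)$ under $\mathcal D_\sigma$ differs from that under $\mathcal D_0$ for at most a fraction $\rho$ of the indices $\sigma$.*

*Then $T^*(M,k,B)>1/(2\rho)$.*

*Proof.* Let $T\le1/(2\rho)$, draw tasks independently, and fix the algorithm's random choices. Say that $Y$ *reveals* $\sigma$ if the two laws in (ii) differ. A transcript in which no chosen set reveals $\sigma$ has the same probability under $\mathcal D_\sigma$ and $\mathcal D_0$. Hence

$$\Pr\nolimits_\sigma(\hat y^t\ne y^t)\ge\Pr\nolimits_0(\hat y^t\ne y^t,\ \text{none of }Y^1,\dots,Y^t\text{ reveals }\sigma).$$

Each transcript reveals at most a fraction $\rho T\le1/2$ of the indices. By (i), the right side therefore averages to at least $1/16$ over $\sigma$. Summing over $t$ and averaging over the algorithm's choices shows that some sequence with a perfect $k$-majority has $R(T)\ge T/16>T/20$. □

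*Proof of Theorem 2.* Let $y$ be uniform and put $x_m=yz_m$, with $z$ independent of $y$. The family is indexed by the $k$-subsets $S\subseteq\mathcal M$.

For the first bound, let $z$ be uniform on $\{\pm1\}^M$ under $\mathcal D_0$. Under $\mathcal D_S$, replace its coordinates in $S$ by $1$. A set $Y$ can reveal $S$ only if it meets $S$, so Lemma 3 applies with $\rho=Bk/M$.

For the second bound, put $\beta=2/(k-1)$. Under $\mathcal D_0$, the $z_m$ are independent signs with mean $\beta$. Under $\mathcal D_S$, replace $z_S$ by an independent vector drawn as follows. With probability $(k+1)/(k-1)^2$, all its entries are $1$. Otherwise, it is uniform among the sign vectors with sum $1$. The majority of $S$ is then always correct.

The sum $\Sigma=\sum_{m\in S}z_m$ satisfies

$$\mathbb E\Sigma=\frac{2k}{k-1}=k\beta,\qquad\mathbb E\Sigma^2=\frac{k^2+3k}{k-1}=k+k(k-1)\beta^2.$$

By symmetry, these signs have mean $\beta$ and are pairwise independent. Thus $Y$ can reveal $S$ only if $|Y\cap S|\ge3$. Since $\binom B3(k/M)^3\le(Bk/M)^3/6$, condition (ii) holds with $\rho=(Bk/M)^3/6$.

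For (i), let $P_\pm$ be the laws of $x_Y$ given $y=\pm1$ under $\mathcal D_0$. By Cauchy–Schwarz, the smallest error probability is

$$\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac{(1-\beta^2)^{|Y|}}4\ge\frac{1-B\beta^2}4\ge\frac18.$$

Lemma 3 completes the proof. □

## APPENDIX D. PROOF OF THEOREM 3

The label will be the parity of some hidden bits. One group of voters computes this parity except on rare inputs. Another group corrects those inputs but is expensive to read. Notation in this appendix is local. Set

$$r=\left\lfloor\frac{\ln k}{9q\ln(2eq)}\right\rfloor,\qquad c=2qr,\qquad h_0=(q-1)r.$$

We take $k$ large enough that $r\ge1$.

*Step 1: A polynomial for parity.* Define

$$f(h)=(-1)^{h_0}\sum_{j=0}^{2r}(-2)^j\binom{h-h_0}j.$$

This polynomial is integer-valued on the integers. By the binomial theorem, $f(h)=(-1)^h$ for integers $h$ with $|h-c/2|\le r$.

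Let $U=\sum_{j\le2r}\binom cj\le(eq)^{2r}$. For $0\le h,j\le2r$, we have $|h-h_0|+j\le c$, so $|\binom{h-h_0}j|\le\binom cj$. Hence $|f(h)|\le4^rU$ on this range. Newton's formula gives $f(h)=\sum_{j\le2r}f_j\binom hj$, where $f_j$ is the $j$-th forward difference at $0$. Each $f_j$ is an integer with $|f_j|\le16^rU$.

If $h$ is a sum of $c$ bits in $\{0,1\}$, then $\binom hj$ is the sum of their $\binom cj$ multilinear monomials of degree $j$. Thus $f(h)$ is an integer polynomial in these bits, and its absolute coefficients sum to at most $16^rU^2\le(2eq)^{4r}$.

Consider a $q\times c$ array of bits with row sums $h_1,\dots,h_q$, and put $P=\prod_gf(h_g)$. Its degree is at most $2rq=c$. The sum $W$ of its absolute coefficients satisfies

$$W\le(2eq)^{4rq}\le k^{4/9}.$$

Call a row *atypical* if $|h_g-c/2|>r$. If no row is atypical, then $P=(-1)^{h_1+\dots+h_q}$. By Hoeffding's inequality, a uniform row is atypical with probability at most

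$$p=2e^{-r/q}\le4k^{-1/(9q^2\ln(2eq))}.$$

*Step 2: A template of $k$ voters.* Let $J=2W+2$, and let $n$ be the largest even integer at most $k/(2q)$. For large $k$, we have $J^2\le n$ and $J\le n/10$. The template has three parts.

- There are $2W$ sign-valued voters with sum $2P$, each depending on at most $c$ bits. They are obtained by writing each signed monomial $\pm v$, with multiplicity, as $\pm2v=\pm(2v-1)\pm1$.
- Each row has a *block* of $n$ voters. Their outputs form a uniformly random sign vector with sum $yJ$ if the row is atypical, and with sum $0$ otherwise.
- The remaining $k-2W-qn$ voters are constants with sum $1$. Their number is odd, and it is positive for large $k$.

Suppose $y=(-1)^{h_1+\dots+h_q}$. If no row is atypical, then $y$ times the total vote is $2+y\ge1$. Otherwise, it is at least $J-2W-1=1$. The majority is therefore always correct.

*Step 3: Hiding the template.* Let $N=\lfloor(M/k)^{1/c}\rfloor\ge(M/k)^{1/c}/2$. Give each of the $qc$ array positions $N$ independent uniform candidate bits.

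For each template voter, create one DNN for every choice of candidates at the positions on which it depends. In particular, each choice of $c$ candidates for a row gives one copy of that row's block. Different copies are drawn independently given the bits and $y$. This creates at most $kN^c\le M$ DNNs, and the remaining DNNs are constant.

Under $\mathcal D_0$, the label is uniform and independent of the bits. An index $\sigma\in\{1,\dots,N\}^{q\times c}$ selects one candidate at every position. Under $\mathcal D_\sigma$, the label is $(-1)$ raised to the sum of the selected bits. By Step 2, each $\mathcal D_\sigma$ has a perfect $k$-majority.

A set of at most $B$ DNNs involves at most $B$ candidates at each position. If it misses any selected bit, then under $\mathcal D_\sigma$ the label is uniform and independent of the bits it involves. Its outputs and the label then have the same joint law as under $\mathcal D_0$. This fails for at most a fraction $(B/N)^{qc}$ of the indices, so condition (ii) of Lemma 3 holds with

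$$\rho=(2B)^{qc}(k/M)^q.$$

*Step 4: Prediction under $\mathcal D_0$.* Fix $Y$ with $|Y|\le B$, and also give the predictor all candidate bits. Only copies of blocks with atypical rows carry information about $y$.

Call a copy *heavy* if $Y$ contains more than $n/4$ of its DNNs. There are at most $4B/n$ heavy copies. The probability that any of them is atypical is at most $4pB/n$.

Consider an atypical copy that is not heavy, and expose its outputs in $Y$ one at a time. Under either label, at least $n/2-J/2-n/4\ge n/5$ entries of each sign remain at every step. The conditional probabilities of a $+1$ under the two labels thus lie in $[1/5,4/5]$. They differ by at most $4J/(3n)$.

The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $v'$ is at most $(v-v')^2/(v'(1-v'))$. Each exposed output therefore contributes at most $12J^2/n^2\le12/n$. By the chain rule, the total divergence from copies that are not heavy has expectation at most $12pB/n$ over the bits.

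By Pinsker's and Jensen's inequalities, the total variation distance between the observations under the two labels is at most

$$4pB/n+\sqrt{6pB/n}.$$

This tends to $0$ as $k\to\infty$, because $B\le k^{1+\alpha_q}$ and $\alpha_q<1/(9q^2\ln(2eq))$. The smallest error probability thus tends to $1/2$, uniformly in $M$ and $Y$. Condition (i) holds for large $k$.

*Step 5: The learning time.* We have $qc=2q^2r\le(q\ln k)/10$, and $2B\le k^2$ for large $k$. Lemma 3 gives

$$T^*(M,k,B)>\frac{(M/k)^q}{2k^{(q\ln k)/5}}\ge\left(\frac M{k^{\ln k}}\right)^q$$

for large $k$. □

## REFERENCES

[1] Y. Bai, L. Chen, and J. Xu, "NeuE: Automated neural network ensembles for edge intelligence," *IEEE Trans. Emerg. Topics Comput.*, 2023, doi: 10.1109/TETC.2022.3214931.

[2] Y. Freund, "Boosting a weak learning algorithm by majority," *Inf. Comput.*, vol. 121, no. 2, pp. 256–285, 1995.

[3] A. Beygelzimer, S. Kale, and H. Luo, "Optimal and adaptive algorithms for online boosting," in *Proc. Int. Conf. Mach. Learn.*, 2015.

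[4] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, no. 5, pp. 1651–1686, 1998.

[5] N. Alon, A. Gonen, E. Hazan, and S. Moran, "Boosting simple learners," in *Proc. ACM Symp. Theory Comput.*, 2021.

[6] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," 2021, *arXiv:2101.01301*.

[7] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe, "Efficient ensemble selection from binary and pairwise feedback," 2026, *arXiv:2605.09588*.

[8] Z. Xu, X. Xu, and D. Zhou, "Prediction with foundation models under deployment budgets," 2026, *arXiv:2611.12466*.

[9] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *J. Comput. Syst. Sci.*, vol. 56, no. 3, pp. 277–298, 1998.

[10] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *J. Mach. Learn. Res.*, vol. 12, pp. 2857–2878, 2011.

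[11] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, pp. 285–318, 1988.

[12] D. Foster, S. Kale, and H. Karloff, "Online sparse linear regression," in *Proc. Conf. Learn. Theory*, 2016.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, pp. 607–617, 2008.

[14] I. Benjamini, O. Gurel-Gurevich, and R. Peled, "On k-wise independent distributions and Boolean functions," 2012, *arXiv:1201.3261*.

[15] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, vol. 14, no. 2, pp. 135–148, 1994.

[16] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. ACM Symp. Theory Comput.*, 2016.
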